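# Full-Rank Parametrizations and Scalings for Which Temporal Difference Dynamics Never Cycle

Claude

*Autonomous unpublished manuscript*

***Abstract*—On-policy temporal difference (TD) methods converge when the approximation is linear in its parameters and the scaling matrix is constant. We determine how far these two restrictions can be removed. The weights of the basis functions are given by a smooth full-rank map on a simply connected domain of $p\ge2$ parameters, and the scaling depends smoothly on the parameters. We require that the mean differential equation of TD(0) have no cycle for any finite irreducible Markov chain, discount factor, cost vector, and basis matrix. Up to a scalar factor in the scaling, this happens in exactly three cases. In the first two, the weights fill an open part of an affine set, and the scaling is either a Hessian, as in mirror descent, or a Killing tensor. In the third, $p=2$ and the weights solve a weighted Laplace equation. In each case, trajectories confined to a compact set approach the equilibria for every continuously differentiable strongly monotone problem. If $p\ge3$ and the set of weights is curved, then for every scaling and every discount factor some problem has an attracting cycle.**

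***Index Terms*—Dynamic programming, Hopf bifurcation, mirror descent, monotone operators, nonlinear function approximation, temporal difference methods.**

## I. Introduction

We consider the differential equation

$$D(\theta)\,\dot\theta=-\nabla\psi(\theta)\,F(\psi(\theta)) \tag{1}$$

where $\theta$ ranges over a connected and simply connected open set $\Theta\subset\Re^p$. The map $\psi:\Theta\mapsto\Re^s$ is smooth ($C^\infty$), and its $p\times s$ gradient matrix $\nabla\psi$ has rank $p$ everywhere. The scaling matrix $D(\theta)$ is smooth, symmetric, and positive definite. We call the pair $(\psi,D)$ an *architecture*.

The mapping $F:\Re^s\mapsto\Re^s$ describes the problem to be solved. It is continuously differentiable and strongly monotone: for some $\mu>0$,

$$(F(r)-F(\bar r))'(r-\bar r)\ge\mu\|r-\bar r\|^2,\qquad\forall\, r,\bar r\in\Re^s, \tag{2}$$

where a prime denotes transposition. A *cycle* is a nonconstant periodic solution of (1). A trajectory is *confined* if it stays in a compact subset of $\Theta$ for all $t\ge0$. Our aim is to find all the architectures for which no problem produces a cycle. There are no cycles when $p=1$, so we assume $p\ge2$.

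### A. Approximate DP

A *policy evaluation problem* of approximate dynamic programming (DP) consists of an irreducible $n\times n$ transition matrix $P$, a discount factor $\alpha\in(0,1)$, a cost vector $b\in\Re^n$, and an $n\times s$ basis matrix $\Phi$ of rank $s$, with rows $\phi(i)'$. The number of states $n$ is arbitrary. If the cost of the policy is approximated by $\Phi\psi(\theta)$, the scaled TD(0) method is

$$\theta_{k+1}=\theta_k-\gamma_kD(\theta_k)^{-1}\nabla\psi(\theta_k)\phi(i_k)\Big(\big(\phi(i_k)-\alpha\phi(j_k)\big)'\psi(\theta_k)-b_{i_k}\Big), \tag{3}$$

where $(i_k,j_k)$ is a sampled transition of the chain in steady state. Its mean differential equation is (1), with

$$F(r)=Cr-d,\qquad C=\Phi'\Xi(I-\alpha P)\Phi,\qquad d=\Phi'\Xi b. \tag{4}$$

Here $\Xi$ is the diagonal matrix of steady-state probabilities.

The method originates with Sutton [2]. Tsitsiklis and Van Roy [3] proved its convergence for linear $\psi$. They also gave a one-parameter spiral $\psi$ for which it diverges. Bertsekas [1] placed the linear theory within monotone variational inequalities, and showed that (2) holds for (4) and for other projected equations that come from contractions. He also showed that a linear change of parameters amounts to a change of the constant matrix $D$. It is natural to ask which nonlinear changes, and which nonconstant matrices, are equally harmless.

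Several sufficient conditions are known for nonlinear $\psi$. For a reversible chain, (1) is a gradient flow (Ollivier [4]). Brandfonbrener and Bruna [5] obtain convergence for overparametrized models that are well conditioned relative to the irreversibility of the chain, and they generalize the spiral example. Cai, Yang, Lee, and Wang [6] treat wide networks that stay close to their linearization. Maei *et al.* [7] change the algorithm so that it descends an objective function. None of these results characterizes the architectures that work for all problems.

### B. Monotone Equations and Mirror Descent

When $\psi$ is the identity and $D=\nabla^2h$, (1) is the continuous form of mirror descent [8], and a Bregman distance to the solution decreases along it. Mertikopoulos and Sandholm [9] use this to prove convergence of Hessian dynamics in contractive games. Li, Wang, Lee, and Arora [10] study when a reparametrized gradient flow is a mirror flow.

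The closest converse known to us is due to Alvarez, Bolte, and Brahic [11]. They show that Hessian metrics are the only ones for which all the vector fields $r\mapsto r-r^*$ are gradients. This characterizes the existence of one kind of Lyapunov function. It does not decide whether other scalings converge for other reasons.

### C. New Results

We show that there are exactly two other reasons. One applies to scalings for which $u'Du$ is constant along every line with direction $u$, and it makes a norm of the residual decrease. For $p\ge3$ it yields convergent methods that are not time changes of mirror descent. The other applies only when $p=2$, and it makes areas decrease.

The ingredients of these mechanisms are classical. The matrices with the line property are the Killing tensors of flat space [12], also called Monge metrics [13]. The residual as a Lyapunov function goes back to Krasovskii [14], and the area argument is that of Bendixson and Dulac. We have not seen Killing tensors used as scalings for monotone problems. Our main contribution is the proof that the list is complete.

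The necessity part lets the basis matrix $\Phi$ vary with the problem, and we make no such claim for a single fixed $\Phi$. The rank assumption on $\psi$ excludes general overparametrized models.

### D. Summary of the Paper

Section II states the classification and proves its sufficiency part. Section III constructs cycles, first from curvature of $\psi$ and then from a planar invariant of $D$. Section IV determines the scalings for which this invariant vanishes on all planes, which completes the classification. Section V shows that the failures affect open sets of initial conditions, and treats the simulation-based iteration (3) and some examples.

## II. Architectures Without Cycles

Equation (1) keeps its form under a change of parameters, provided $D$ is transformed as a Riemannian metric. We write $D$ for the scaling in whichever coordinates are in use. We put $D(u,v)=u'Dv$, and denote by $D_w(u,v)$ the derivative of this quantity in the direction $w$, with $u,v$ fixed. Multiplying $D$ by a positive function changes only the speed along the trajectories.

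We call $\psi$ *flat* if $\psi(\theta)=r_0+Bx(\theta)$ for some vector $r_0$, some $s\times p$ matrix $B$, and some map $x:\Theta\mapsto\Re^p$. Then $x$ is a local diffeomorphism, and we call its components *affine coordinates*. In these coordinates (1) becomes

$$D\dot x=-f(x),\qquad f(x)=B'F(r_0+Bx). \tag{5}$$

The mapping $f$ is strongly monotone on $\Re^p$, so it has a unique zero $x^*$.

**Proposition 1 (Classification):** For an architecture $(\psi,D)$ with $p\ge2$, the following are equivalent.

(a) Equation (1) has no cycle for any policy evaluation problem (4).

(b) For every continuously differentiable strongly monotone $F$, all limit points of every confined trajectory of (1) are equilibria.

(c) There is a smooth function $a>0$ on $\Theta$ such that $G=aD$ satisfies at least one of the following conditions.

1. *Hessian case:* $\psi$ is flat, and in affine coordinates $G=\nabla^2h$ for a smooth function $h$ on $\Theta$.
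2. *Killing case:* $\psi$ is flat, and in affine coordinates
$$G_u(u,u)=0,\qquad\forall\,u\in\Re^p. \tag{6}$$
3. *Harmonic case:* $p=2$, and $\operatorname{div}(G^{-1}\nabla\psi_i)=0$ for $i=1,\dots,s$.

Clearly (b) implies (a). We prove here that (c) implies (b), and in Section IV that (a) implies (c).

**Proposition 2:** Condition (c) implies (b). In the Hessian and Killing cases there is a smooth function that strictly decreases along all nonconstant trajectories, and every confined trajectory converges to an equilibrium.

*Proof:* In the two flat cases we have $G\dot x=-af(x)$. Let $\mu$ now denote the modulus of strong monotonicity of $f$.

In the Hessian case, put $V=\nabla h'(x-x^*)-h$. Then

$$\dot V=(x-x^*)'G\dot x\le-a\mu\|x-x^*\|^2.$$

In the Killing case, put $V=f'G^{-1}f$ and $u=G^{-1}f$, so that $\dot x=-au$. By (6),

$$\dot V=-2a\,u'\nabla f(x)u+a\,G_u(u,u)\le-2a\mu\|u\|^2. \tag{7}$$

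In both cases, LaSalle's principle shows that the limit points of a confined trajectory are equilibria. Equilibria are isolated and the limit set is connected, so the trajectory converges.

In the harmonic case, the field $X=-G^{-1}\nabla\psi\,F(\psi)$ has the same trajectories as (1), and

$$\operatorname{div}X=-\sum_iF_i(\psi)\operatorname{div}(G^{-1}\nabla\psi_i)-\operatorname{tr}\big(G^{-1}\nabla\psi\,\nabla F(\psi)'\,\nabla\psi'\big)<0.$$

Suppose that a confined trajectory has a limit point $m$ with $X(m)\ne0$. Take a flow box centered at $m$, in which the trajectories are horizontal. As in the Poincaré–Bendixson theorem, the successive crossings $m_k$ of the central vertical segment are monotone and converge to $m$.

The arc of the trajectory from $m_k$ to $m_{k+1}$, together with the segment joining these points, is a Jordan curve. Its interior lies in $\Theta$, by simple connectivity. The flux of $X$ across this curve tends to zero as $k\to\infty$. On the other hand, for large $k$ the interior contains the top or the bottom quarter of the box, so the integral of $\operatorname{div}X$ over it is bounded above by a negative constant. This contradicts the divergence theorem. ■

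Condition (6) holds for every scaling of the form

$$G(x)=G_0+\sum_j(S_jx+w_j)(S_jx+w_j)', \tag{8}$$

where $G_0$ is positive definite symmetric, the $S_j$ are skew-symmetric, and the $w_j$ are vectors. The reason is that $u'(S_j(x+tu)+w_j)$ does not depend on $t$.

For such scalings on $\Theta=\Re^p$, with $x=\theta$, confinement is automatic. Indeed, let $v=x-x^*$. Then (6) gives $v'G(x)v=v'G(x^*)v$, and the Cauchy–Schwarz inequality gives

$$V(x)\ge\frac{(f(x)'v)^2}{v'G(x)v}\ge\frac{\mu^2\|v\|^2}{\|G(x^*)\|}.$$

Together with (7), this shows that every trajectory is bounded and converges to $x^*$ at an exponential rate.

The Killing case is not contained in the Hessian case. Take $p=3$ and $G=I+ww'$, with $w=(-x_2,x_1,1)'$. This has the form (8), with $G_{23}=x_1$ and $G_{13}=-x_2$. If $aG$ were a Hessian, we would have $\partial_1(aG_{23})=\partial_2(aG_{13})$. At the origin this reads $a(0)=-a(0)$, which is impossible.

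## III. Construction of Cycles

### A. Problems With Prescribed Coefficients

Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Matrices $C$ and $B'CB$, with $B$ invertible, are called congruent.

**Proposition 3:** Let $C$ be congruent to $\operatorname{diag}(I+tJ,\,I_{s-2})$ for some $t>0$, and let $d\in\Re^s$. Then $C$ and $d$ arise from a policy evaluation problem. If $t<1$, its discount factor can be any $\alpha\in(t,1)$.

*Proof:* Take states $(i,j)$, where $i$ is an integer modulo $m\ge3$ and $j\in\{\pm1,\dots,\pm(s-2)\}$. The index $j$ is omitted if $s=2$. At each transition, $i$ increases by one with probability $\lambda\in(0,1)$ and otherwise stays fixed, while $j$ is redrawn uniformly and independently. The chain is irreducible and aperiodic, with uniform steady-state distribution. Put $\vartheta=2\pi/m$ and

$$\phi(i,j)=\big(\cos i\vartheta,\ \sin i\vartheta,\ \operatorname{sign}(j)e_{|j|}\big),$$

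where the $e_j$ are unit coordinate vectors. Then $\Phi$ has rank $s$, and the matrix in (4) is block diagonal. Its second block is $I/(s-2)$, and its first block is

$$\tfrac12\big(1-\alpha+\alpha\lambda(1-\cos\vartheta)\big)I+\tfrac12\alpha\lambda\sin\vartheta\,J.$$

So the matrix is congruent to $\operatorname{diag}(I+tJ,I)$, with

$$t=\frac{\alpha\lambda\sin\vartheta}{1-\alpha+\alpha\lambda(1-\cos\vartheta)}.$$

As $\alpha$ varies, this takes every value in $(0,\cot(\pi/m))$, so every $t>0$ occurs. For $m=4$ and fixed $\alpha$, it takes every value in $(0,\alpha)$ as $\lambda$ varies. Replacing $\Phi$ by $\Phi B$ produces any congruent matrix. Finally, $\Phi'\Xi$ has rank $s$, so every $d$ is obtained from some $b$. ■

We will use the fact that for $c_1,c_2>0$, the matrix $\operatorname{diag}(c_1,c_2)+\omega J$ is congruent to $I+tJ$ with $t=|\omega|/\sqrt{c_1c_2}$.

### B. Adapted Coordinates and the Hopf Theorem

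An affine change of coordinates in $\Re^s$ replaces $C$ by a congruent matrix and changes $d$. It therefore preserves the class of problems in Prop. 3. Near any point of $\Theta$, we can make such a change and use the first $p$ components of $\psi$ as parameters, so that the point becomes $x=0$ and

$$\psi(x)=(x,q(x)),\qquad q(0)=0,\qquad\nabla q(0)=0,\qquad D(0)=I.$$

We call these *adapted coordinates*. They remain adapted after an orthogonal change of $x$, and after permutations and sign changes of the components of $q$. If the Hessians $\nabla^2q_j(0)$ vanish at every base point, the tangent space of $\psi$ has zero derivative, so $\psi$ is flat.

Write $x=(y,z)$, with $y\in\Re^2$ and $z\in\Re^{p-2}$. For $C=\operatorname{diag}(C_0,M_0I,M_1,\dots,M_{s-p})$ and $d=(0,d_1,\dots,d_{s-p})$, equation (1) becomes

$$D(x)\dot x=-\begin{pmatrix}C_0y\\M_0z\end{pmatrix}-\sum_{j}\big(M_jq_j(x)-d_j\big)\nabla q_j(x). \tag{9}$$

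We recall the facts that we need about Hopf bifurcation (see [15], Sections 3.2 and 3.4). Consider a smooth family of vector fields, indexed by $\epsilon$, that vanish at $x=0$. Suppose that the Jacobian at $0$ is block diagonal, that its $y$-block has eigenvalues $-\epsilon\pm i\Omega$ with $\Omega>0$, and that its $z$-block is stable. For $\epsilon=0$ there is a local center manifold $z=\zeta(y)=O(\|y\|^2)$, of any prescribed finite smoothness. The planar field on this manifold has a *first Lyapunov coefficient* $\ell$, with the following properties.

- **(H1)** The first-return map on a ray from the origin has the form $\rho\mapsto\rho+c\rho^3+O(\rho^4)$, and $\ell$ has the sign of $c$. With the linear part fixed, $\ell$ is a continuous function of the quadratic and cubic Taylor coefficients of the planar field.
- **(H2)** Adding a homogeneous cubic field $Y$ changes $\ell$ by a fixed positive multiple of the integral of $\operatorname{div}Y$ over the interior of a fixed orbit of the linear part.
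- **(H3)** If $\ell\ne0$, then for all small $\epsilon$ with $\ell\epsilon>0$ there is a hyperbolic cycle, which shrinks to the origin as $\epsilon\to0$. It is attracting if $\ell<0$. If $\ell>0$ and the system is planar, it is repelling.

### C. Cycles Caused by Curvature

**Proposition 4:** In adapted coordinates, let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $\nabla^2q_1(0)$. If $\lambda_1+\lambda_2>0$, some policy evaluation problem has a hyperbolic attracting cycle. If also $\lambda_2\ge0$, its discount factor can be prescribed arbitrarily in $(0,1)$.

In particular, if $p\ge3$ and $\psi$ is not flat, such a cycle exists for every scaling $D$ and every prescribed discount factor.

*Proof:* Rotate $x$ so that $\nabla^2q_1(0)=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, in decreasing order. Choose $\delta$ so that $c_1=\lambda_1-\delta$ and $c_2=\lambda_2+\delta$ are positive, and choose $\omega>|\delta|$. In (9) take

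$$C_0=\operatorname{diag}(c_1,c_2)+\epsilon I+\omega J,\qquad M_0>\lambda_1,\qquad M_1=M>0,\qquad d_1=1,$$

and $M_j=1$, $d_j=0$ for $j>1$. For small $|\epsilon|$, Prop. 3 applies.

The origin is an equilibrium with a block diagonal Jacobian, whose $z$-block is stable. The $y$-block is

$$-\epsilon I+\begin{pmatrix}\delta&\omega\\-\omega&-\delta\end{pmatrix},$$

with eigenvalues $-\epsilon\pm i\sqrt{\omega^2-\delta^2}$. For $\epsilon=0$, its orbits are the ellipses $\omega(y_1^2+y_2^2)+2\delta y_1y_2=\text{const}$. These are symmetric under the exchange of $y_1$ and $y_2$.

The term $Mq_1\nabla q_1$ is of third order, so it does not affect the quadratic part of the center manifold. Up to third order, its only effect on the planar field is to add

$$Y=-M\bar q\,\nabla\bar q,\qquad\bar q(y)=\tfrac12(\lambda_1y_1^2+\lambda_2y_2^2).$$

By the symmetry just noted, the integral of $\operatorname{div}Y$ over the interior $E$ of an orbit is

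$$-M\Big(\lambda_1^2+\lambda_2^2+\tfrac12(\lambda_1+\lambda_2)^2\Big)\int_Ey_1^2\,dy.$$

Hence $\ell<0$ for large $M$, by (H2), and (H3) gives an attracting cycle.

If $\lambda_2\ge0$, take $\delta>0$ small and $\omega=2\delta$. Then

$$\frac{\omega}{\sqrt{c_1c_2}}\le\frac{2\sqrt\delta}{\sqrt{\lambda_1-\delta}},$$

which can be made smaller than any prescribed $\alpha$. This remains true after adding a small $\epsilon$ to $c_1$ and $c_2$, so Prop. 3 allows that discount factor.

Finally, let $p\ge3$ and let $\psi$ not be flat. At some base point we may assume that $\nabla^2q_1(0)\ne0$. If $\lambda_1>0$ and $\lambda_2\ge0$, we are done. Otherwise $\lambda_p<0$ and $\lambda_{p-1}\le0$, because $p-1\ge2$, and we replace $q_1$ by $-q_1$. ■

### D. Cycles Caused by Scaling

In given coordinates $x$, define

$$A(u,v,w)=D_u(v,w)-D_v(u,w).$$

On any two-dimensional affine plane there is a unique one-form $\tau$ such that

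$$A(u,v,w)=\tau(u)D(v,w)-\tau(v)D(u,w) \tag{10}$$

for all $u,v,w$ parallel to the plane. Indeed, it suffices to take one basis $u,v$ of the plane, and the linear form $A(u,v,\cdot)$ is then uniquely a combination of $D(v,\cdot)$ and $D(u,\cdot)$. We call $\tau$ the *twist* of the plane. Replacing $D$ by $aD$ replaces $\tau$ by $\tau+d\log a$, so $d\tau$ is unchanged.

**Proposition 5:** In adapted coordinates, let $\tau$ be the twist of the plane $z=0$. If $d\tau\ne0$ at the origin, some policy evaluation problem has a hyperbolic cycle.

*Proof:* Write $d\tau(0)=\kappa\,dy_1\wedge dy_2$, and let $\bar D(y)=D_{yy}(y,0)$ be the restriction of $D$ to the plane. We first study the planar equation

$$\bar D(y)\dot y=-\omega Jy,\qquad\omega=\pm1. \tag{11}$$

Multiplying $\bar D$ by the exponential of a suitable quadratic polynomial that vanishes at $0$ does not change the orbits. We may therefore assume that

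$$\tau=\tfrac\kappa2(y_1\,dy_2-y_2\,dy_1)+O(\|y\|^2).$$

Consider the one-form $\eta=y'\bar D(y)\,dy$. It vanishes along the trajectories of (11), since $y'Jy=0$. By the symmetry of $\bar D$ and by (10),

$$d\eta=A(e_1,e_2,y)\,dy_1\wedge dy_2=\tau\wedge\eta=\Big(-\tfrac\kappa2\|y\|^2+O(\|y\|^3)\Big)dy_1\wedge dy_2.$$

Let $\omega=-1$, so that the motion is counterclockwise. The trajectory from $(\rho,0)$ stays within $O(\rho^2)$ of the circle of radius $\rho$ until it returns to the positive axis, at a point $(\bar\rho,0)$. Close it up with a segment of the axis. Stokes' theorem gives

$$(\rho-\bar\rho)\,\rho\,(1+O(\rho))=-\tfrac{\pi\kappa}4\rho^4+O(\rho^5),$$

so that

$$\bar\rho=\rho+\tfrac{\pi\kappa}4\rho^3+O(\rho^4).$$

Changing the sign of $\omega$ reverses time, and hence changes the sign of the cubic coefficient. Since $\kappa\ne0$, we can fix $\omega$ so that (11), with the original $\bar D$, has $\ell>0$.

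We now return to (9), with

$$C_0=\epsilon I+\omega J,\qquad M_0=M,\qquad M_j=1/M,\quad d_j=0\quad(j\ge1). \tag{12}$$

Let $\epsilon=0$, and let $\zeta_2$ be the quadratic part of the center manifold $z=\zeta(y)$. Let $D^{(1)}_{zy}(y)$ be the linear part of $D_{zy}(y,0)$. The quadratic terms in the $z$-rows of (9) give

$$M\zeta_2(y)-\omega\frac{\partial\zeta_2}{\partial y}Jy=\omega D^{(1)}_{zy}(y)Jy.$$

This is a linear equation for $\zeta_2$ in a finite-dimensional space, in which only the first term depends on $M$. Thus $\zeta_2=O(1/M)$. On the center manifold, the $y$-rows of (9) read

$$\Big(D_{yy}(y,\zeta)+D_{yz}(y,\zeta)\frac{\partial\zeta}{\partial y}\Big)\dot y=-\omega Jy-\frac1M\sum_jq_j\nabla_yq_j.$$

Since $D_{yz}(0)=0$, the second-order Taylor polynomial of the matrix on the left involves $\zeta$ only through $\zeta_2$. As $M\to\infty$, it tends to that of $\bar D$. So the third-order Taylor polynomial of the planar field tends to that of (11), and the linear parts agree.

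By (H1), $\ell>0$ for large $M$. By (H3), there is a cycle for small $\epsilon>0$. For such $\epsilon$, Prop. 3 shows that (12) comes from a policy evaluation problem. ■

## IV. Proof of the Classification

### A. Scalings With Closed Twist on Every Plane

The next proposition is the central step. The planar condition of Prop. 5 is a polynomial identity in two vectors that span the plane. Evaluated at complex vectors of zero length, it factors, and the two factors give the Hessian and the Killing case.

**Proposition 6:** Let $p\ge3$ and let $\psi$ be flat. Suppose that in affine coordinates the twist of every plane is closed. Then there is a smooth $a>0$ such that $aD$ is a Hessian on all of $\Theta$, or satisfies (6) on all of $\Theta$.

*Proof:* The argument has four steps.

*Step 1: A factorization.* For fixed vectors $u,v$, define the following functions of the point $x$:

$$\begin{aligned}\Delta&=D(u,u)D(v,v)-D(u,v)^2,\\ N_1&=D(u,u)A(u,v,v)-D(u,v)A(u,v,u),\\ N_2&=D(u,v)A(u,v,v)-D(v,v)A(u,v,u).\end{aligned}$$

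If $u,v$ are independent, solving (10) gives $\tau(u)=N_1/\Delta$ and $\tau(v)=N_2/\Delta$ on the planes parallel to them. Since $\tau$ is closed,

$$\Delta\,(\partial_uN_2-\partial_vN_1)=N_2\,\partial_u\Delta-N_1\,\partial_v\Delta, \tag{13}$$

where $\partial_u$ and $\partial_v$ are directional derivatives in $x$.

Fix $x$. Both sides of (13) are polynomials in $(u,v)$, so (13) holds for all $u,v\in\mathbb C^p$, with $D$ and $A$ extended multilinearly. Choose complex $u\ne0$ and $v$ with $D(u,u)=D(u,v)=0$. Then

$$\Delta=N_1=0,\qquad N_2=-D(v,v)A(u,v,u),\qquad\partial_u\Delta=D(v,v)D_u(u,u),$$

and (13) reduces to

$$D(v,v)^2\,A(u,v,u)\,D_u(u,u)=0. \tag{14}$$

*Step 2: The alternative at one point.* The form $D(v,v)$ does not vanish identically on the hyperplane $\{v\mid D(u,v)=0\}$. Otherwise this hyperplane would lie in its own one-dimensional orthogonal complement, contrary to $p\ge3$. Thus (14) shows that for each $u$ with $D(u,u)=0$, either $D_u(u,u)=0$ or

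$$A(u,\cdot,u)\wedge D(u,\cdot)=0. \tag{15}$$

A quadratic form of rank at least three is an irreducible polynomial over $\mathbb C$. By the Nullstellensatz, $D(u,u)$ divides the product of $D_u(u,u)$ with each component of the left side of (15). So it divides $D_u(u,u)$, or it divides all these components.

In the first case there is a real linear form $\sigma$ with

$$D_u(u,u)=\sigma(u)D(u,u),\qquad\forall\,u. \tag{16}$$

In the second case, $A(u,v,u)=0$ whenever $D(u,u)=D(u,v)=0$. Let $e_1,\dots,e_p$ be a real $D$-orthonormal basis, and write $A_{ijk}=A(e_i,e_j,e_k)$. For distinct $i,j,k$, take $u=e_i+\sqrt{-1}\,e_k$ and $v=e_j$. The real and imaginary parts give

$$A_{iji}=A_{kjk},\qquad A_{ijk}=-A_{kji}.$$

By its definition, $A$ is antisymmetric in its first two indexes and satisfies $A_{ijk}+A_{jki}+A_{kij}=0$. Hence $A_{ijk}$ is totally antisymmetric for distinct indexes, and the cyclic identity forces it to vanish. Also, $A_{iji}$ has a common value $-\tau_j$ for all $i\ne j$. So in the second case (10) holds for all $u,v,w\in\Re^p$, with a single linear form $\tau$.

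To record this alternative, define a smooth one-form and a smooth tensor on $\Theta$ by

$$\hat\tau(u)=\frac1{p-1}\sum_jA(u,e_j,e_j),$$

$$W_D(u,v,w)=A(u,v,w)-\hat\tau(u)D(v,w)+\hat\tau(v)D(u,w).$$

The sum is a trace, so it does not depend on the $D$-orthonormal basis. The tensor $W_D$ is a rational function of $D$ and its first derivatives, and $W_{aD}=aW_D$. We have shown that *at every point, either $W_D=0$ or* (16) *holds*.

*Step 3: The case $W_D\equiv0$.* The restriction of $\hat\tau$ to each plane is its twist, so $\hat\tau$ is closed. As $\Theta$ is simply connected, $\hat\tau=-d\log a$ for some $a>0$. Then $G=aD$ satisfies $\partial_kG_{ij}=\partial_iG_{kj}$. Hence each form $\sum_iG_{ij}dx_i$ equals $dg_j$ for some function $g_j$ on $\Theta$. By the symmetry of $G$, the form $\sum_jg_jdx_j$ is closed, so it equals $dh$ for some $h$. Thus $G=\nabla^2h$.

*Step 4: The case $W_D\not\equiv0$.* Let $U$ be a connected component of the nonempty open set on which $W_D$ does not vanish to infinite order. The points with $W_D\ne0$ are dense in $U$. Equation (16) is an injective linear system for $\sigma$ with smooth coefficients. By continuity it is solvable throughout $U$, and the solution $\sigma$ is smooth.

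We claim that $\sigma$ is closed. Fix a point of $U$ and a plane through it, with a constant basis $u,v$ that is $D$-orthonormal at that point. There, (16) and (10) give

$$D_u(u,u)=\sigma(u),\qquad D_u(v,v)+2D_v(u,v)=\sigma(u),\qquad D_u(v,v)-D_v(u,v)=\tau(u).$$

Also $\partial_u\log\Delta=D_u(u,u)+D_u(v,v)$. Eliminating the derivatives of $D$, and arguing in the same way for $v$, we obtain

$$4\sigma=3\,d\log\Delta-2\tau.$$

A change of the constant basis multiplies $\Delta$ by a constant, so this identity holds at all points of the plane in $U$. Therefore $\sigma$ is closed on every plane, and the claim follows.

Locally in $U$ we can now write $\sigma=-d\log a$, and then $G=aD$ satisfies (6). On a ball, (6) gives

$$(x-\bar x)'G(x)(x-\bar x)=(x-\bar x)'G(\bar x)(x-\bar x). \tag{17}$$

The right side is a polynomial of degree at most two in $x$. Differentiating twice in $\bar x$ shows that the same is true of $G(x)$. The local functions $a$ agree up to positive constants on overlaps, and $U$ is connected. So there is one polynomial matrix $G$ such that

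$$G(x(\theta))=a(\theta)D(\theta),\qquad a(\theta)>0,\qquad\theta\in U. \tag{18}$$

As a polynomial identity, (17) holds on all of $\Re^p$. We extend $a$ smoothly to $\Theta$ by $a=\operatorname{tr}G/\operatorname{tr}D$.

It remains to show that $U=\Theta$. Otherwise $U$ has a boundary point $\bar\theta\in\Theta$, at which $W_D$ vanishes to infinite order. Put $\bar x=x(\bar\theta)$. If $a(\bar\theta)=0$, then $G(\bar x)=0$ by continuity, and (17) contradicts the positive definiteness of $G$ on $x(U)$. So $G(\bar x)$ is positive definite, and $W_G$ is real analytic near $\bar x$.

The tensors $W_G$ and $aW_D$ agree on the open set $U$. All their derivatives therefore agree at $\bar\theta$, and so $W_G$ vanishes to infinite order there. By analyticity it vanishes near $\bar x$. Then $W_D$ vanishes on a nonempty open subset of $U$, contrary to the definition of $U$. Hence $U=\Theta$, and (18) gives the Killing case. ■

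### B. Completion of the Argument

*Proof of Prop. 1:* It remains to show that (a) implies (c).

Let $p\ge3$. By Prop. 4, $\psi$ is flat. Any plane through any point can be made the plane $z=0$ of adapted coordinates. By Prop. 5, all twists are closed, and Prop. 6 gives (c).

Let $p=2$, and let

$$Lg=(\det D)^{-1/2}\operatorname{div}\big((\det D)^{1/2}D^{-1}\nabla g\big)$$

be the Laplace–Beltrami operator of $D$, which does not depend on the coordinates. In adapted coordinates, $Lq_j(0)=\operatorname{tr}\nabla^2q_j(0)$. This trace vanishes by Prop. 4, applied to $\pm q_j$. So the vector $L\psi$ is everywhere tangent to $\psi$, and there is a unique smooth one-form $\nu$ on $\Theta$ with

$$L\psi_i+\nu'D^{-1}\nabla\psi_i=0,\qquad i=1,\dots,s. \tag{19}$$

In two dimensions, multiplying $D$ by a positive function divides both terms of (19) by that function, so it does not change $\nu$.

Equation (19) also holds for the adapted coordinates $y_1,y_2$, which are affine functions of $\psi$. Work in these coordinates, and rescale $D$ so that $\det D=1$. By (10),

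$$Ly_1=\partial_1D_{22}-\partial_2D_{12}=(D^{-1}\tau)_1,\qquad Ly_2=\partial_2D_{11}-\partial_1D_{12}=(D^{-1}\tau)_2.$$

Thus $\nu=-\tau$. Rescaling does not change $d\tau$, so Prop. 5 shows that $d\nu=0$ at the base point, which was arbitrary. Hence $\nu=dg$ for a smooth function $g$ on $\Theta$. Returning to the original $D$ and $\theta$, we can write (19) as

$$\operatorname{div}\big(e^g(\det D)^{1/2}D^{-1}\nabla\psi_i\big)=0.$$

This is the harmonic case. ■

## V. Consequences for TD Methods

### A. The Extent of the Failure in the Flat Case

The cycles of Prop. 4 attract an open set of initial conditions. Those of Prop. 5 are unstable, and their construction uses discount factors close to 1. We show that they nevertheless keep an open set of trajectories away from the solution.

**Proposition 7:** Let $\psi$ be flat and one-to-one, and suppose that (c) fails. There is a point $\theta^*\in\Theta$ with the following property. For every compact neighborhood $K\subset\Theta$ of $\theta^*$ and every $\rho>0$, some policy evaluation problem has $\theta^*$ as its only equilibrium, and has a nonempty open set of initial points within distance $\rho$ of $\theta^*$ whose trajectories either leave $K$ or stay bounded away from $\theta^*$.

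*Proof:* By Section IV, some twist fails to be closed at some point $\theta^*$. Take adapted coordinates there, which are now global, and use the problem (12). By the first part of the proof of Prop. 5 and (H3), for small $\epsilon>0$ the planar field

$$X(y)=-\bar D(y)^{-1}C_0y$$

has an arbitrarily small repelling cycle around the origin. Fix such an $\epsilon$. The converse Lyapunov theorem [16] provides a smooth $V\ge0$ near the cycle, vanishing exactly on it, with $\nabla V'X>0$ off the cycle. Fix a small compact neighborhood $N=\{V\le\delta\}$ of the cycle.

On $K$ we have $z'\dot z\le-c_1M\|z\|^2+c_2\|z\|$, with positive constants independent of $M$. Hence a trajectory cannot leave the slab $\|z\|\le2c_2/(c_1M)$ while it remains in $K$. On the intersection of $K$ with the slab, $\dot x$ is bounded uniformly in $M$.

Put $\tilde y=y+D_{yy}^{-1}D_{yz}z$. The $y$-rows of (9) are $D_{yy}\dot y+D_{yz}\dot z=-C_0y$. So in the slab, when $\tilde y$ is near $N$,

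$$\dot{\tilde y}=-D_{yy}^{-1}C_0y+O(\|z\|\,\|\dot x\|)=X(\tilde y)+O(1/M).$$

For large $M$ it follows that $\tilde y$ cannot enter $N$, and therefore cannot cross the cycle. The claim holds for all initial points near $\theta^*$ in the interior of the slab for which $\tilde y$ lies outside both $N$ and the cycle. ■

### B. Simulation-Based Iterations

We assume that the transitions $(i_k,j_k)$ in (3) are drawn independently from the steady-state distribution of transitions. We also assume that $\gamma_k>0$, $\sum\gamma_k=\infty$, and $\sum\gamma_k^2<\infty$.

**Proposition 8:** Let $p\ge3$.

(i) If condition (c) holds, then for every policy evaluation problem the iteration (3) converges to an equilibrium, almost surely on the event that it stays in a compact subset of $\Theta$.

(ii) If $\psi$ is not flat, then for every $\alpha\in(0,1)$ there are a policy evaluation problem with discount factor $\alpha$ and a nonempty open set of initial points with the following property. Whenever $\sum\gamma_k^2$ is sufficiently small, with probability at least $1/2$ the iterates stay in a compact subset of $\Theta$ and do not converge.

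*Proof:* On compact sets, the noise in (3) is a bounded martingale difference. We use two results of Benaïm ([17], Sections 4–6). Almost surely on the event of confinement, the limit set of the iterates is a connected, invariant, internally chain transitive set of (1). If (1) has a strict Lyapunov function and isolated equilibria, such a set is a single equilibrium. With Prop. 2, this proves (i).

For (ii), take the attracting cycle of Prop. 4. By [16], there is a smooth $V\ge0$ near the cycle that vanishes exactly on it and satisfies $\dot V\le0$. Fix $\delta>0$ so that $\{V\le\delta\}$ is a compact neighborhood of the cycle without equilibria. While $\theta_k$ is in this set and the stepsizes are small, Taylor's formula gives

$$E\big[V(\theta_{k+1})\mid\theta_0,\dots,\theta_k\big]\le V(\theta_k)+c\gamma_k^2.$$

So $V(\theta_k)+c\sum_{j\ge k}\gamma_j^2$, stopped on exit from the set, is a nonnegative supermartingale. The probability of exit is at most $(V(\theta_0)+c\sum\gamma_k^2)/\delta$. This is at most $1/2$ when both terms in the numerator are below $\delta/4$. If there is no exit, the limit set is almost surely invariant and free of equilibria, so it is not a single point. ■

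### C. Examples

*Diagonal scaling.* Let $\psi$ be the identity on $\Re^p$, with $p\ge3$, and let $D$ be diagonal. Both the Hessian condition and (6) force $\partial_kG_{ii}=0$ for $k\ne i$. Conversely, a diagonal $G$ with this property is a Hessian. So cycles are excluded exactly when $D_{ii}(r)=\delta_i(r_i)/a(r)$ for positive functions $\delta_i$ and $a$. Apart from a common factor, the stepsize of a weight may depend on that weight only.

*Softmax weights.* Let $r_i=e^{\theta_i}/\sum_je^{\theta_j}$ for $i=1,\dots,m$, with $m\ge3$ and Euclidean scaling on the hyperplane $\sum\theta_i=0$. On the simplex, the scaling is the quadratic form

$$\sum_i(dr_i/r_i)^2-\frac1m\Big(\sum_idr_i/r_i\Big)^2.$$

If $g=(r_1\cdots r_m)^{1/m}$, this form multiplied by $g/m$ is the Hessian of $-g$. So one softmax block never cycles.

With two such blocks, some problem has a cycle. Indeed, for $k$ and $i$ in different blocks, either flat case of (c) forces $\partial_k(aD_{ii})=0$, so $a$ is constant. But the form above is not itself a Hessian, since $\hat\tau=-d\log g\ne0$. Nor does it satisfy (6), since it is not polynomial.

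*Products of parameters.* Let $D=I$. The map $\psi=(\theta_1,\theta_2,\theta_1\theta_2)$ is harmonic, so it never cycles. Adding one linear parameter gives $(\theta_1,\theta_2,\theta_1\theta_2,\theta_3)$. By Prop. 4, this has an attracting cycle for some problem with any given discount factor.

## VI. Conclusions

We have classified the smooth full-rank architectures, on simply connected domains, for which on-policy TD dynamics have no cycle on any problem. Three mechanisms account for all of them: decrease of a Bregman distance, decrease of the residual, and, with two parameters, decrease of area. Each works for every continuously differentiable strongly monotone equation. Finite Markov chains therefore already contain every obstruction that such equations can present.

Two questions remain open. The first is the classification for a fixed basis matrix, where fewer matrices $C$ are available. The second concerns overparametrized models, where the effective scaling depends on parameters that the weights do not determine.
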